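# Multiclass Gradient Descent on Generic Data: Proving the Bounded-Residual Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

On almost every separable binary dataset, gradient descent (GD) on the logistic loss stays within bounded distance of the max-margin solution multiplied by $\log t$. Soudry et al. (2018) stated the same result for multiclass cross-entropy, but the proof needs a certain system of equations to be solvable, and the binary argument for this does not carry over. They and Ravi et al. (2024) now state generic solvability as a conjecture. We prove the conjecture for every dimension, sample size and number of classes, and also for features normalized to the unit sphere. We first read the system as an alignment condition for a translate of the max-margin line. We then study the support vector machine on a curvature-defined subspace, where a multiplier that vanishes identically forces two linear functionals to be orthogonal. A deformation of the data rules this out. As a consequence, for almost every separable dataset, every initialization and every constant step size, the residual converges at a polynomial rate.

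## 1 Introduction

Classifiers are routinely trained long after they fit the data, so the optimizer decides which separating predictor is returned. The basic result on this selection is due to Soudry et al. [1]. For almost every separable binary dataset, the GD iterates equal $\hat w\log t+O(1)$, where $\hat w$ solves the hard-margin support vector machine (SVM). The bounded residual gives the rate $O(1/\log t)$ for convergence in direction.

Most applications have more than two classes, and there the result is conditional. Theorem 7 of [1] was originally stated for almost every multiclass dataset. Yutong Wang pointed out a gap in the proof, and the revised version assumes that an auxiliary system of equations has a solution. Ravi et al. [2] need the same assumption for a wider class of losses and check it numerically. Both papers conjecture that it holds almost everywhere. The question is therefore:

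> *Does multiclass gradient descent have a bounded residual on almost every separable dataset?*

A related condition appears in the analysis of large-step GD by Tarmoun et al. [3]. Since the loss has no minimizer, they anchor the dynamics at a subspace defined by its curvature. This requires the gradient to be aligned with that subspace, which they obtain by assuming symmetric data. We observe that the conjectured system is the same alignment condition, imposed on the leading part of the loss along a translated line. In short:

> **Almost every separable multiclass dataset has an aligned reference line, and GD tracks this line up to a convergent residual at every step size.**

Our contributions are as follows.

1. We prove the conjecture of [1, 2], both for Lebesgue measure and for unit-norm features. If at most one class is absent from the sample, we also show that the active SVM constraints are generically independent (Theorem 1).
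2. We show that, on every separable dataset, the conjectured condition is necessary as well as sufficient for a bounded residual. When it holds, the residual converges for all step sizes, with no spanning assumption (Theorem 2).

Section 2 reviews earlier work and Section 3 describes the geometry. Sections 4 and 5 state the results, and the appendices contain the proofs.

**Notation.** The columns of $W,P\in\mathbb R^{d\times K}$ are $w_j,p_j$. Inner products and norms are Euclidean or Frobenius unless indicated. We write $e_j$ for standard basis vectors, $\mathbf 1$ for the all-ones vector, and $Z\otimes Z$ for the operator $P\mapsto\langle Z,P\rangle Z$.

## 2 Related Work

*Table 1: Guarantees for the residual of GD on separable data.*

| | Classes | Data | Step size | Residual |
|---|---|---|---|---|
| [1, Thms. 3–4] | two | almost every | small | bounded; convergent if spanning |
| [1, Thm. 7], [2] | any | conjecture assumed | small | bounded |
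| [3] | any | symmetric | admissible window | orthogonal part bounded; decays if spanning |
| **This work** | any | almost every | any | convergent, with a rate |

**Implicit bias and large steps.** Directional convergence for cross-entropy with suitably small steps follows from Lyu and Li [4] without the conjecture, but this does not bound the residual. An analogue of the conjectured condition is still assumed in recent work [5]. Wu et al. [6, 7] treat arbitrary step sizes for two classes, and Musat and Boumal [8] prove large-step loss bounds for any number of classes. Rates for the binary residual appear in [9].

**Genericity and rigidity.** Classical genericity theorems in optimization perturb the right-hand side of each constraint separately [10]. They do not apply here, because one sample enters several constraints. The subspace we use is known in discrete geometry as a space of parallel redrawings. Our Lemma 2 is essentially contained in Whiteley's theory of these spaces [11], and we include a short direct proof. Our changes of frame adapt the projective transformations that are standard in rigidity theory; see, for example, [12]. The main new ingredient is Lemma 3, which yields positivity of the multipliers.

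**Relationship to [3].** Like the reference subspace of Tarmoun et al., the subspace we use for the SVM can be described by a curvature. The idea we take from them, for Theorem 2, is to write the deviation from the reference line as a multiplicative recursion and to separate directions with divergent and summable total contraction. Their paper does not consider generic data or the conjecture.

## 3 Setup and Motivation

Fix $K\ge2$, labels $y_1,\dots,y_N\in[K]$ and features $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$. For each pair $i=(m,j)$ with $j\ne y_m$, let $Z_i=x_m(e_{y_m}-e_j)^\top$, so that $\langle Z_i,W\rangle=\langle w_{y_m}-w_j,x_m\rangle$. We study
$$
W_{t+1}=W_t-\eta\nabla\mathcal L(W_t),\qquad 
\mathcal L(W)=\sum_{m=1}^N\log\Big(1+\sum_{j\ne y_m}e^{-\langle Z_{mj},W\rangle}\Big).
$$
The data are *separable* if the Crammer–Singer SVM [13]
$$
\hat W=\operatorname{argmin}\big\{\tfrac12\|W\|^2:\ \langle Z_i,W\rangle\ge1\text{ for all }i\big\}\tag{1}
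$$
is feasible. Its active set is $\mathcal A=\{i:\langle Z_i,\hat W\rangle=1\}$. A *multiplier vector* is any $\alpha\in[0,\infty)^{\mathcal A}$ with $\hat W=\sum_{i\in\mathcal A}\alpha_iZ_i$.

**Conjecture** ([1, after Theorem 7]; [2, Assumption 4.1 and Appendix H]). *For almost every separable dataset, there are a multiplier vector $\alpha$ and a matrix $\tilde W_\eta$ such that*
$$
\eta\,e^{-\langle Z_i,\tilde W_\eta\rangle}=\alpha_i\qquad\text{for all }i\in\mathcal A.\tag{2}
$$

### 3.1 Warmup Example

Take $K=N=d=3$, $x_m=e_m$ and $y_m=m$. Then $\hat W=I-\frac13\mathbf 1\mathbf 1^\top$. All six constraints are active and linearly independent, and every multiplier equals $1/3$. The same constraints therefore remain active for all nearby data. Each sample has two wrong classes tied for second place, and these ties persist on an open set.

Ties are the source of the difficulty. With two classes, each constraint has its own sample, so rescaling the samples perturbs all right-hand sides independently. Here rescaling provides three parameters for six constraints. In general, up to $(K-1)d$ independent constraints can be active, with the tied classes overlapping in an arbitrary pattern. We must exclude that some pattern forces a linear dependence or a zero multiplier on a set of positive measure.

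### 3.2 Reference Line and Flat Subspace

**Reference line.** Substituting $\tilde W_\eta=\tilde W+(\log\eta)\hat W$ shows that (2) is solvable exactly when
$$
\sum_{i\in\mathcal A}e^{-\langle Z_i,\tilde W\rangle}Z_i=\hat W\tag{3}
$$
is solvable. Equation (3) says that, along the line $s\hat W+\tilde W$, the leading loss $\sum_{i\in\mathcal A}e^{-\langle Z_i,W\rangle}$ has gradient $-e^{-s}\hat W$. Its Hessian there is $e^{-s}H$, where
$$
H=\sum_{i\in\mathcal A}e^{-\langle Z_i,\tilde W\rangle}Z_i\otimes Z_i,\qquad H\hat W=\hat W.\tag{4}
$$
Thus the gradient is parallel to the line and the Hessian has no mixed block. These are the two alignment conditions of [3].

**Flat subspace.** A *pattern* $S$ is a set of pairs $(m,j)$ with $j\ne y_m$, viewed as a candidate for $\mathcal A$. Put $S_m=\{j:(m,j)\in S\}$ and $J=\{m:S_m\ne\emptyset\}$. For $m\in J$, consider the logarithm of the leading loss of sample $m$, namely $\log\sum_{j\in S_m}e^{-\langle Z_{mj},W\rangle}$. Its curvature in a direction $P$ is the variance of $\langle p_j,x_m\rangle$ under a softmax distribution on $S_m$. All these curvatures vanish exactly on
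$$
F(X)=\big\{P:\ \text{for each }m\in J,\ \langle p_j,x_m\rangle\text{ is the same for all }j\in S_m\big\}.
$$
We call $F(X)$ the *flat subspace* of the pattern. It contains every translation $u\mathbf 1^\top$, and it contains $\hat W$ when $S\subseteq\mathcal A$. For $P\in F(X)$, let $h_m(P)$ be the common value above, and define the margin functional
$$
\psi_m(P)=\langle p_{y_m},x_m\rangle-h_m(P).
$$
On $F(X)$, the constraints of $S$ reduce to one equation $\psi_m=1$ per sample, as in the binary case.

## 4 Genericity Analysis

Let $\mathcal X$ be either $\mathbb R^d$ with Lebesgue measure or, for $d\ge2$, the unit sphere with surface measure. A class is *absent* if no sample has that label.

**Theorem 1 (Generic alignment).** *Fix any $K,N,d$ and labels. Outside a null subset of $\mathcal X^N$, every separable dataset has the following properties.*

*(i) Some multiplier vector is strictly positive, and (2) is solvable for every $\eta>0$.*

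*(ii) If at most one class is absent, the matrices $Z_i$, $i\in\mathcal A$, are linearly independent. In particular, the multiplier vector is unique.*

Part (i) is the conjecture. To see the mechanism, suppose that the multiplier of $(n,k)$ vanishes identically for some pattern, and delete this pair. On the flat subspace of the remaining pattern, consider the scores of class $k$ and of class $y_n$ on $x_n$, both measured relative to $h_n$. The vanishing multiplier forces these two functionals to be orthogonal.

This orthogonality is an algebraic identity, so it extends to data far from the original sample, whether separable or not. We use the flat subspace to construct data at which the two functionals have positive inner product. Apart from the KKT equations, the construction uses only that the columns of $\hat W$ are distinct.

## 5 Consequences for Gradient Descent

Let $V=\operatorname{span}\{Z_i:i\in\mathcal A\}$ and $\nu=\min\big(\{2\}\cup\{\langle Z_i,\hat W\rangle:i\notin\mathcal A\}\big)>1$.

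**Theorem 2 (Convergence of the residual).** *For every separable dataset, the following are equivalent.*

*(a) Some multiplier vector is strictly positive.*

*(b) Equation (3) is solvable.*

*(c) $W_t-\hat W\log t$ is bounded for some $\eta>0$ and some $W_0$.*

*(d) $W_t-\hat W\log t$ converges for every $\eta>0$ and every $W_0$.*

*In this case (3) has a unique solution $\tilde W\in V$. Let $\lambda\in(0,1]$ be the smallest eigenvalue of $H$ on $V$. For every $\eta$ and $W_0$ there is $R_\infty\in V^\perp$ such that*
$$
W_t=\hat W\log(\eta t)+\tilde W+R_\infty+O(t^{-\gamma})\qquad\text{for all }0<\gamma<\min\{\lambda,\nu-1\}.\tag{5}
$$
*For fixed $\eta$, the values of $R_\infty$ as $W_0$ varies are dense in $V^\perp$.*

The constant in (5) depends on the data, $\eta$, $W_0$ and $\gamma$. The last statement reflects the spanning dichotomy of [3]: GD forgets its initialization in $V$ and retains a memory of it in $V^\perp$. In the warmup example, $\tilde W=(\log3)\hat W$ and $\lambda=1/3$.

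**Corollary.** *For almost every separable dataset in $\mathcal X^N$, expansion (5) holds for all step sizes and initializations. In particular,*
$$
\big\|W_t/\|W_t\|-\hat W/\|\hat W\|\big\|=O(1/\log t).
$$

**Extension to other losses.** Ravi et al. [2, Theorem 3.4] consider permutation-equivariant relative-margin losses whose template is convex, $\beta$-smooth, strictly decreasing, nonnegative and exponentially tailed. For $\eta<2/(\beta\sigma_{\max}^2(X))$, they prove that the residual is bounded whenever (2) is solvable. By Theorem 1, their conclusion holds for almost every separable dataset.

## 6 Conclusion

Almost every separable multiclass dataset has an aligned reference line. This restores the multiclass theorem of Soudry et al. in its original form, and strengthens it to convergence of the residual at every step size. Two questions remain. Theorem 1 gives no quantitative lower bound on the multipliers or on $\lambda$. It also does not cover features with an appended constant coordinate, since the proof changes the signs of samples. Theorem 2 does apply to such data.

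## References

[1] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018. Revised version: arXiv:1710.10345.

[2] H. Ravi, C. Scott, D. Soudry, Y. Wang. The implicit bias of gradient descent on separable multiclass data. *NeurIPS*, 2024. arXiv:2411.01350.

[3] S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent: Unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.

[4] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[5] D. Yoon, C. Yun. Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209, 2026.

[6] J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

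[7] J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[8] A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

[9] A. Vedantam, N. Das, C. Lakshminarayanan. On the dynamics of delayed generalization in linear models. arXiv:2602.08302, 2026.

[10] J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

[11] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4, 1989.

[12] Y. Eftekhari, B. Jackson, A. Nixon, B. Schulze, S. Tanigawa, W. Whiteley. Point-hyperplane frameworks, slider joints, and rigidity preserving transformations. arXiv:1703.06844, 2017.

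[13] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR* 2, 2001.

## Appendix Roadmap

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2 and does not use Appendix A.

## A Proof of Theorem 1

### A.1 Preliminaries

To handle absent classes later, we allow weights $\mu_1,\dots,\mu_K>0$ and replace the norm in (1) by $\|W\|_\mu^2=\sum_j\mu_j\|w_j\|^2$. The multiplier equation becomes $\hat W\operatorname{diag}(\mu)=\sum_i\alpha_iZ_i$. Linear functionals on $F(X)$ carry the dual norm $\|\cdot\|_*$ and the dual inner product $\langle\cdot,\cdot\rangle_*$ induced by $\|\cdot\|_\mu$. Orthogonal complements always refer to the Frobenius inner product.

Fix a pattern $S$. Let $\Omega$ be the space of arrays $\omega\in\mathbb R^S$ with zero row sums, meaning $\sum_{j\in S_m}\omega_{mj}=0$ for all $m$. Define
$$
T_X:\Omega\to\mathbb R^{d\times K},\qquad T_X\omega=\sum_{(m,j)\in S}\omega_{mj}\,x_me_j^\top=-\sum_{i\in S}\omega_iZ_i .
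$$
The map $T_X$ depends linearly on $X$, the columns of $T_X\omega$ sum to zero, and $F(X)=(\operatorname{im}T_X)^\perp$. We will use the criterion
$$
(Z_i)_{i\in S}\text{ is independent}\iff T_X\text{ is injective and }(\psi_m)_{m\in J}\text{ is independent on }F(X).\tag{6}
$$
To prove it, note that $\sum_i\beta_iZ_i$ acts on $F(X)$ as $\sum_m(\sum_j\beta_{mj})\psi_m$. If the right side of (6) holds, a dependence $\beta$ has zero row sums, so it lies in $\ker T_X=\{0\}$. Conversely, suppose the $Z_i$ are independent. Then $T_X$ is injective. If $\sum_mc_m\psi_m=0$, choose $\beta$ with row sums $c_m$. Then $\sum_i\beta_iZ_i\in F(X)^\perp=\operatorname{im}T_X$, so $\beta\in\Omega$ and $c=0$.

A *frame* is a tuple $\Theta=(P^1,\dots,P^d)$ of elements of $F(X)$. It defines $d\times d$ matrices $\Theta_j=[p^1_j,\dots,p^d_j]$ and new data $X^\Theta$ by
$$
x_m^\Theta=\big(h_m(P^1),\dots,h_m(P^d)\big)^\top\quad(m\in J),\qquad x^\Theta_m=x_m\quad(m\notin J).
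$$

**Lemma 1 (Change of frame).**

*(a) For every $\omega\in\Omega$, the columns satisfy $(T_{X^\Theta}\omega)_j=\Theta_j^\top(T_X\omega)_j$.*

*(b) If $p_k^a=0$, then $e_ae_k^\top\in F(X^\Theta)$.*

*(c) If every $\Theta_j$ is invertible, then $P\mapsto P^\Theta=[\Theta_1^{-1}p_1,\dots,\Theta_K^{-1}p_K]$ maps $F(X)$ onto $F(X^\Theta)$ and preserves the values of each $h_m$.*

*Proof.* By definition, $x_m^\Theta=\Theta_j^\top x_m$ whenever $j\in S_m$. This gives (a). It also gives $\langle\Theta_j^{-1}p_j,x_m^\Theta\rangle=\langle p_j,x_m\rangle$ for $j\in S_m$, which proves (c). For (b), the only nonzero column of $e_ae_k^\top$ is column $k$, and $\langle e_a,x_m^\Theta\rangle=\langle p_k^a,x_m\rangle=0$ whenever $k\in S_m$. ∎

### A.2 Independence of the ties

**Lemma 2.** *Suppose that $T_X$ has the largest rank among all $T_Y$, $Y\in\mathbb R^{d\times N}$, and that $F(X)$ contains a matrix $W$ with pairwise distinct columns. Then $T_X$ is injective.*

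*Proof.* Fix $\omega\in\ker T_X$ and a class $k$. We show that $\omega_{mk}=0$ whenever $k\in S_m$.

*Step 1: A frame that frees class $k$.* Put $P^1=W-w_k\mathbf 1^\top$. Then $p^1_k=0$, and $p^1_j\ne0$ for $j\ne k$. For $a\ge2$, take translations $P^a=b_a\mathbf 1^\top$ with the $b_a$ generic, so that $\Theta_j$ is invertible for every $j\ne k$. Let $X'=X^\Theta$.

The columns of any element of $\operatorname{im}T_X$ sum to zero, so column $k$ vanishes when the others do. Lemma 1(a) therefore gives $\ker T_{X'}=\ker T_X$. Thus $T_{X'}$ also has the largest rank. By Lemma 1(b), $e_1e_k^\top\in F(X')$.

*Step 2: Maximality of the rank.* We claim that $T_Y\omega\in\operatorname{im}T_{X'}$ for every $Y$. Choose $\omega^1,\dots,\omega^r$ whose images form a basis of $\operatorname{im}T_{X'}$. The map $T_{X'+\varepsilon Y}$ sends $\omega^1,\dots,\omega^r,\omega/\varepsilon$ to vectors that tend to $T_{X'}\omega^1,\dots,T_{X'}\omega^r,T_Y\omega$ as $\varepsilon\to0$. If the claim failed, its rank would exceed $r$ for small $\varepsilon\ne0$, which is impossible.

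Hence $\langle T_Y\omega,e_1e_k^\top\rangle=0$ for all $Y$. Taking $Y=e_1e_m^\top$ gives $\omega_{mk}=0$. ∎

### A.3 Positive correlation on the flat subspace

Fix $n\in J$, write $y=y_n$, and fix a class $k\notin S_n\cup\{y\}$. On $F(X)$ define
$$
\varphi(P)=\langle p_k,x_n\rangle-h_n(P),\qquad\psi=\psi_n,\qquad \kappa(X)=\langle\varphi,\psi\rangle_* .
$$
Both functionals vanish on translations. On the open set where $T_X$ is injective, $F(X)$ has constant dimension and varies continuously, so $\kappa$ is continuous there.

**Lemma 3.** *Suppose that $T_X$ is injective, that $\varphi$ is not identically zero on $F(X)$, and that some $W\in F(X)$ has pairwise distinct columns, $\varphi(W)=0$ and $\psi(W)=1$. Then there is $X''\in\mathbb R^{d\times N}$ such that $T_{X''}$ is injective and $\kappa(X'')>0$.*

*Proof.* Write $F=F(X)$. For distinct classes $j,l$, the subspace $D_{jl}=\{p_j-p_l:P\in F\}$ of $\mathbb R^d$ is nonzero, since it contains $w_j-w_l$. Steps 1–3 treat the case $\dim D_{yk}\ge2$. Steps 4–5 treat the case $\dim D_{yk}=1$.

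*Step 1: A frame that frees both $k$ and $y$.* We choose $P^1,P^2\in F$ with $p^1_k=0$ and $p^2_y=0$ such that

- $h_n(P^1)\ne0$ and $h_n(P^2)\neq0$;
- $p^1_j$ and $p^2_j$ are linearly independent for every $j\notin\{k,y\}$.

Each requirement is Zariski open in the vector space of such pairs, so it suffices to satisfy each one separately. We have $h_n(P^1)=-\varphi(P^1)$ and $h_n(P^2)=-\psi(P^2)$. These can be nonzero because $\varphi$ and $\psi$ are nonzero and translation invariant. Next, $p^1_j$ ranges over $D_{jk}$ and $p^2_j$ ranges independently over $D_{jy}$. These nonzero subspaces are not the same line, since their sum contains $D_{yk}$. So the two vectors can be chosen independent.

For $a\ge3$, take $P^a=b_a\mathbf 1^\top$ with the $b_a$ generic. Then $\Theta_j$ is invertible for $j\notin\{k,y\}$, and
$$
D_{yk}+\operatorname{span}\{b_3,\dots,b_d\}=\mathbb R^d.\tag{7}
$$
Let $X'=X^\Theta$. By Lemma 1(b), $F(X')$ contains $e_1e_k^\top$ and $e_2e_y^\top$. The first two coordinates of $x_n'$ are nonzero.

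*Step 2: Injectivity is preserved.* Suppose $T_{X'}\omega=0$, and let $f_j$ be the columns of $T_X\omega$. Lemma 1(a) gives $\Theta_j^\top f_j=0$ for all $j$. Hence $f_j=0$ for $j\notin\{k,y\}$, and so $f_k=-f_y$. Since $T_X\omega\perp F$, we get $f_y\perp D_{yk}$. Since $\Theta_y^\top f_y=0$, we also get $f_y\perp b_a$ for $a\ge3$. By (7), $f_y=0$. Thus $T_X\omega=0$, and $\omega=0$.

*Step 3: Stretching the directions orthogonal to $x_n'$.* Let $v=x_n'/\|x_n'\|$. For $\varepsilon>0$ put
$$
A=\|x_n'\|^{-1}\big(vv^\top+\varepsilon^{-1}(I-vv^\top)\big),\qquad X''=AX'.
$$
Then $x''_n=v$, the map $T_{X''}=AT_{X'}$ is injective, and $F(X'')=A^{-1}F(X')$. In particular, $F(X'')$ contains $u_1e_k^\top$ and $u_2e_y^\top$, where
$$
u_a=v+\varepsilon\,\frac{(I-vv^\top)e_a}{\langle v,e_a\rangle},\qquad\langle u_a,v\rangle=1,\qquad\|u_a\|\to1\ \text{ as }\varepsilon\to0.
$$
In the rest of this step, $\varphi$ and $\psi$ refer to $X''$. Let $M=\sum_j\mu_j$. The matrix $Q=u_1\big(e_k-\frac{\mu_k}{M}\mathbf 1\big)^\top$ lies in $F(X'')$ and satisfies
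$$
\varphi(Q)=1,\qquad \|Q\|_\mu^2=\|u_1\|^2\,\frac{\mu_k(M-\mu_k)}{M}.
$$
Testing $\varphi$ on $Q$, and $\psi$ on the analogous matrix for $y$, gives
$$
\|\varphi\|_*^2\ge\frac1{\|u_1\|^2}\Big(\frac1{\mu_k}+\frac1{M-\mu_k}\Big),\qquad
\|\psi\|_*^2\ge\frac1{\|u_2\|^2}\Big(\frac1{\mu_y}+\frac1{M-\mu_y}\Big).
$$
On the other hand, $(\varphi-\psi)(P)=\langle p_k-p_y,v\rangle$, so Cauchy–Schwarz gives $\|\varphi-\psi\|_*^2\le1/\mu_k+1/\mu_y$. Therefore
$$
2\kappa(X'')=\|\varphi\|_*^2+\|\psi\|_*^2-\|\varphi-\psi\|_*^2\ \ge\ \frac1{M-\mu_k}+\frac1{M-\mu_y}-o(1).
$$
This is positive for small $\varepsilon$, which settles the first case.

*Step 4: A hyperplane of $F$ on which every column is free.* Now let $\dim D_{yk}=1$. Then $D_{yk}$ is spanned by $\Delta=w_y-w_k$, and $\langle\Delta,x_n\rangle=\psi(W)-\varphi(W)=1$. For $\xi\in\Delta^\perp$, define a functional on $F$ by
$$
g_\xi(P)=h_n(P)-\langle p_k,\xi\rangle=h_n(P)-\langle p_y,\xi\rangle .
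$$
Call $\xi$ *bad for $j$* if $g_\xi(P)=\langle p_j,c\rangle$ on $F$ for some $c\in\mathbb R^d$. Testing on translations forces $c=x_n-\xi$. So $\xi$ is bad for $j$ exactly when
$$
h_n(P)-\langle p_j,x_n\rangle=\langle p_k-p_j,\xi\rangle\qquad\text{for all }P\in F.\tag{8}
$$
These $\xi$ form an affine subspace of $\Delta^\perp$, possibly empty.

Suppose this subspace is all of $\Delta^\perp$. Taking $\xi=0$ shows that the left side of (8) vanishes on $F$. Taking $P=W$ then shows that $w_k-w_j=s\Delta$ for some scalar $s$, and
$$
s=\langle w_k-w_j,x_n\rangle=\langle w_k,x_n\rangle-h_n(W)=\varphi(W)=0 .
$$
The columns of $W$ are distinct, so $j=k$. The left side of (8) is then $-\varphi$, which is nonzero on $F$. This is a contradiction.

We can therefore fix $\xi$ that is not bad for any $j$. In particular, $g_\xi\ne0$. Each map $P\mapsto p_j$ sends $\ker g_\xi$ onto $\mathbb R^d$. Otherwise some functional $\langle p_j,c\rangle$ with $c\ne0$ would vanish on $\ker g_\xi$. It is nonzero on translations, so it would be a nonzero multiple of $g_\xi$, making $\xi$ bad for $j$.

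*Step 5: Making the two functionals equal.* By Step 4, a generic frame in $(\ker g_\xi)^d$ has every $\Theta_j$ invertible. Let $X''=X^\Theta$. Then $T_{X''}$ is injective by Lemma 1(a). Since $g_\xi$ vanishes on the frame, $x_n''=\Theta_k^\top\xi=\Theta_y^\top\xi$. By Lemma 1(c), the two functionals for $X''$ are given by
$$
\varphi(P^\Theta)=\langle p_k,\xi\rangle-h_n(P)=-g_\xi(P),\qquad
\psi(P^\Theta)=\langle p_y,\xi\rangle-h_n(P)=-g_\xi(P).
$$
They are equal and nonzero, so $\kappa(X'')>0$. ∎

### A.4 Generic independence and positivity

**Proposition 1.** *Fix the weights $\mu$. Outside a null subset of $\mathcal X^N$, the following holds. If the data are separable and the weighted SVM solution has pairwise distinct columns, then its active constraints are independent and all their multipliers are positive.*

*Proof.* Since $\mathcal X^N$ is a connected real-analytic manifold, a polynomial either vanishes identically on it or is nonzero almost everywhere. Also, $\mathcal X^N$ is invariant under changing the signs of samples. There are finitely many patterns, so it suffices to fix a nonempty pattern $S$ and treat the data with $\mathcal A=S$. Consider the system
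$$
\langle Z_i,W\rangle=1\qquad(i\in S).\tag{9}
$$

*Step 1: Independence.* The ranks of $T_X$ and of $(Z_i)_{i\in S}$ do not change when samples are multiplied by nonzero scalars. Their maxima over $\mathbb R^{d\times N}$ are attained on a dense set. They are therefore attained on $\mathcal X^N$, and hence almost everywhere on it.

Let $\mathcal B$ be the set of $X\in\mathcal X^N$ at which both ranks are maximal and (9) has a solution with pairwise distinct columns. If $\mathcal B$ is null, there is nothing to prove, so assume it is not. A solution of (9) lies in $F(X)$, so Lemma 2 shows that $T_X$ is injective on $\mathcal B$.

Let $r$ be the maximal rank of $(Z_i)_{i\in S}$. Every minor of order $r+1$ of the augmented matrix of (9) vanishes on $\mathcal B$, and hence on $\mathcal X^N$. Thus (9) is solvable at every point of $\mathcal X^N$ where the rank is $r$.

Fix $X\in\mathcal B$ and apply this to the data $(\sigma_mx_m)_m$, for $\sigma\in\{\pm1\}^N$. These data have the same flat subspace as $X$. We obtain $P\in F(X)$ with $\psi_m(P)=\sigma_m$ for all $m\in J$. Sign vectors span $\mathbb R^J$, so the $\psi_m$ are independent. By (6), $r=|S|$.

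*Step 2: Reduction to an identity.* Let $\mathcal O\supseteq\mathcal B$ be the dense open set of $X\in\mathbb R^{d\times N}$ at which $(Z_i)_{i\in S}$ is independent. On $\mathcal O$, let $W(X)$ be the solution of (9) with least $\mu$-norm, and let $\alpha(X)$ be its multiplier vector. The vector $\alpha(X)$ solves an invertible Gram system, so it is a rational function of $X$. When $\mathcal A=S$, it is the multiplier vector of the SVM and is nonnegative. It therefore suffices to show that no coordinate $\alpha_{nk}$ vanishes identically on $\mathcal O\cap\mathcal X^N$.

Suppose that one does. On this set, $W(X)$ is then also the least-norm solution for the smaller pattern $S'=S\setminus\{(n,k)\}$. If $S'_n=\emptyset$, this solution is unchanged when $x_n$ is replaced by $-x_n$. It cannot satisfy $\langle Z_{nk},W\rangle=1$ for both signs. Hence $S'_n\ne\emptyset$.

*Step 3: The identity forces orthogonality.* From now on, $T_X$, $F(X)$, $\psi_m$, $\varphi$ and $\kappa$ refer to $S'$. Fix $X\in\mathcal O\cap\mathcal X^N$. By (6), $T_X$ is injective and the $\psi_m$ are independent. For $b\in\mathbb R^J$, let $P(b)$ be the element of $F(X)$ with least $\mu$-norm satisfying $\psi_m=b_m$ for all $m\in J$. The map $b\mapsto P(b)$ is linear, and its image is the span of the Riesz representatives of the $\psi_m$.

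For a sign vector $\sigma$, the matrix $P(\sigma)$ is the least-norm solution for $S'$ at the data $(\sigma_mx_m)_m$. By Step 2 it also satisfies the equation indexed by $(n,k)$. So class $k$ ties with the classes in $S'_n$, which means $\varphi(P(\sigma))=0$. By linearity, $\varphi$ vanishes on the Riesz representative of $\psi_n$. That is, $\kappa(X)=0$.

Multiplying samples by nonzero scalars leaves $F(X)$ unchanged and multiplies $\kappa$ by a positive factor. Hence $\kappa=0$ at every $X\in\mathcal O$ with nonzero columns. These matrices are dense in $\mathbb R^{d\times N}$. By continuity, $\kappa=0$ wherever $T_X$ is injective.

*Step 4: Contradiction.* Take $X\in\mathcal B$ and a solution $W$ of (9) with distinct columns. Then $W\in F(X)$, $\varphi(W)=0$ and $\psi_n(W)=1$. For $l\in S'_n$, the functional $\varphi$ is represented by $Z_{nl}-Z_{nk}$. By independence, this matrix is not in $\operatorname{im}T_X\subseteq\operatorname{span}\{Z_i:i\in S'\}$. So $\varphi$ is nonzero on $F(X)$. Lemma 3 now contradicts Step 3. ∎

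### A.5 Completion of the proof

If class $j$ labels a sample $x_m$, then $\langle\hat w_j-\hat w_l,x_m\rangle\ge1$ for every $l\ne j$. Hence the columns of $\hat W$ are distinct whenever at most one class is absent. Proposition 1 with unit weights gives part (ii) and strictly positive multipliers in this case.

Suppose instead that $q\ge2$ classes are absent. Permuting them preserves (1), so their columns in $\hat W$ coincide by uniqueness. Merge them into one class $0$ with weight $\mu_0=q$, keeping unit weights elsewhere. The solution of the merged problem is $\hat W$ with the repeated columns identified, and its columns are distinct. By Proposition 1, its multipliers are positive almost everywhere.

For each absent class $j$, the pair $(m,j)$ is active in (1) exactly when $(m,0)$ is active in the merged problem. Setting $\alpha_{mj}=\alpha_{m0}/q$ and keeping the other multipliers gives a strictly positive multiplier vector for (1).

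In both cases, the implication (a)$\Rightarrow$(b) of Theorem 2 solves (3), and hence (2). ∎

## B Proof of Theorem 2

Step 2 uses the comparator argument of [7], and Step 4 follows the energy estimate of [1]. Step 5 uses a multiplicative recursion in the manner of [3].

*Step 1: Positive multipliers give a reference line.* Assume (a), with multipliers $\beta_i>0$. The function
$$
\Phi(W)=\sum_{i\in\mathcal A}e^{-\langle Z_i,W\rangle}+\langle\hat W,W\rangle=\sum_{i\in\mathcal A}\Big(e^{-\langle Z_i,W\rangle}+\beta_i\langle Z_i,W\rangle\Big)
$$
is strictly convex and coercive on $V$, and its gradient lies in $V$. Its minimizer on $V$ is therefore the unique solution of (3) in $V$. This proves (b). The operator $H$ is positive definite on $V$, and (4) gives $\lambda\le1$.

*Step 2: Entry into the stable phase.* Steps 2 and 3 use only separability. Put $B=\max_i\|Z_i\|$ and
$$
E_m=\sum_{j\neq y_m}e^{-\langle Z_{mj},W\rangle},\quad E=\sum_mE_m,\quad\pi_{mj}=\frac{e^{-\langle Z_{mj},W\rangle}}{1+E_m},\quad G=\sum_i\pi_i .
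$$
Then $-\nabla\mathcal L=\sum_i\pi_iZ_i$, and
$$
G\le\min\{N,\mathcal L\},\qquad\|\nabla\mathcal L\|\le BG,\qquad\langle-\nabla\mathcal L,\hat W\rangle\ge G,\qquad\|\nabla^2\mathcal L\|_{\rm op}\le B^2E.
$$
If $\mathcal L\le1$, then also $\mathcal L\le E\le e^{\mathcal L}-1\le2\mathcal L$ and $G\ge E/(1+E)\ge\mathcal L/3$.

Write $\mathcal L_t=\mathcal L(W_t)$, and similarly $G_t,E_t$. For $s>0$ let $U=(s+\eta B^2N/2)\hat W$. Convexity and the bounds above give
$$
\|W_{t+1}-U\|^2\le\|W_t-U\|^2-2\eta\big(\mathcal L_t-\mathcal L(s\hat W)\big)-\eta^2B^2G_t(N-G_t).
$$
The last term is nonpositive, so summing yields $\liminf_t\mathcal L_t\le\mathcal L(s\hat W)$. Letting $s\to\infty$ gives $\liminf_t\mathcal L_t=0$.

Suppose $\mathcal L_t\le\min\{1,1/(6\eta B^2)\}$. The next step changes each $\langle Z_i,W\rangle$ by at most $\eta B^2G_t\le1$. Along this step the Hessian norm is thus at most $2eB^2\mathcal L_t\le1/\eta$, and
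$$
\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L(W_t)\|^2\le\mathcal L_t-\frac{\eta\,\mathcal L_t^2}{18\|\hat W\|^2}.
$$
This inequality then holds at all later times, and $1/\mathcal L_t$ increases by at least a positive constant at each step. Hence $\mathcal L_t$, $E_t$ and $\|W_{t+1}-W_t\|$ are all $O(1/t)$.

*Step 3: The residual recursion, and necessity.* Put $\rho_t=W_t-\hat W\log(\eta t)$ and $\nu_i=\langle Z_i,\hat W\rangle$. We have $|\pi_i-e^{-\langle Z_i,W\rangle}|\le E^2$ and $\log(1+1/t)=1/t+O(t^{-2})$. Therefore
$$
\rho_{t+1}-\rho_t=\frac1t\Big(\sum_{i\in\mathcal A}e^{-\langle Z_i,\rho_t\rangle}Z_i-\hat W\Big)+\eta\sum_{i\notin\mathcal A}(\eta t)^{-\nu_i}e^{-\langle Z_i,\rho_t\rangle}Z_i+O(t^{-2}).\tag{10}
$$
Assume (c). The last two terms are then summable. Sum (10) over $t\le T$ and divide by $\sum_{t\le T}1/t$. This gives $\sum_{i\in\mathcal A}\bar\alpha_i(T)Z_i\to\hat W$, where $\bar\alpha_i(T)$ is a weighted average of the numbers $e^{-\langle Z_i,\rho_t\rangle}$. These averages stay in a compact subset of $(0,\infty)$. Any limit point is a strictly positive multiplier vector, which proves (a).

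*Step 4: Boundedness.* Assume (b). By projecting, we may take $\tilde W\in V$. Let $\alpha_i=e^{-\langle Z_i,\tilde W\rangle}$ for $i\in\mathcal A$, let $R_t=\rho_t-\tilde W$, and let $s_{i,t}=\langle Z_i,R_t\rangle$. Then (10) becomes
$$
R_{t+1}-R_t=\frac1t\sum_{i\in\mathcal A}\alpha_i(e^{-s_{i,t}}-1)Z_i+\sum_{i\notin\mathcal A}c_i\,t^{-\nu_i}e^{-s_{i,t}}Z_i+O(t^{-2}),\tag{11}
$$
with constants $c_i>0$. For all real $s$ we have $s(e^{-s}-1)\le0$ and $se^{-s}\le1$. Step 2 gives $\|R_{t+1}-R_t\|=O(1/t)$. Taking the inner product of (11) with $R_t$, we obtain
$$
\|R_{t+1}\|^2\le(1+Ct^{-2})\|R_t\|^2+Ct^{-\nu}.
$$
Since $\nu>1$, the sequence $R_t$ is bounded.

*Step 5: Multiplicative contraction.* Let $\chi(s)=(1-e^{-s})/s$, with $\chi(0)=1$. This function is continuous and positive. Since $R_t$ is bounded, (11) reads
$$
R_{t+1}=\Big(I-\frac{H_t}{t}\Big)R_t+O(t^{-\nu}),\qquad H_t=\sum_{i\in\mathcal A}\alpha_i\,\chi(s_{i,t})\,Z_i\otimes Z_i .\tag{12}
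$$
The operator $H_t$ vanishes on $V^\perp$, and its eigenvalues on $V$ lie in a fixed interval $[c,C]$ with $c>0$. The component of $R_t$ in $V^\perp$ therefore has increments $O(t^{-\nu})$. It converges to some $R_\infty$, with error $O(t^{1-\nu})$.

The norm $r_t$ of the component in $V$ satisfies, for large $t$,
$$
r_{t+1}\le(1-c/t)\,r_t+O(t^{-\nu}).
$$
For $0<\gamma<\min\{c,\nu-1\}$, this implies $(t+1)^\gamma r_{t+1}\le t^\gamma r_t+O(t^{\gamma-\nu})$ for large $t$. The error is summable, so $r_t=O(t^{-\gamma})$.

In particular, $s_{i,t}\to0$ for $i\in\mathcal A$, and so $H_t\to H$. We may now repeat the estimate with any $c<\lambda$. This proves (5), and hence (d). Since (d) implies (c), the four conditions are equivalent.

*Step 6: Memory of the initialization.* Fix $R\in V^\perp$. Start GD at $\hat W\log(\eta T)+\tilde W+R$ and number this iterate $T$. Renumbering does not change the limit $R_\infty$.

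As long as $\|R_t-R\|\le1$, we have $E_t=O(1/t)$ directly, so (12) holds with constants independent of $T$. Moreover $H_tR=0$, and $\|I-H_t/t\|_{\rm op}\le1$ when $T$ is large. Therefore
$$
\|R_{t+1}-R\|\le\|R_t-R\|+Ct^{-\nu}.
$$
By induction, $\|R_t-R\|\le C'T^{1-\nu}<1$ for all $t\ge T$, provided $T$ is large. Thus $R_\infty\to R$ as $T\to\infty$, which proves density. ∎
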